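# On the total mass of the recurrence-time empirical measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziv's universal classifiers replace the unknown probability of a word of length $\ell$ by the reciprocal of the time at which the word first appears. These reciprocals need not add up to one. We ask what they add up to.

The answer is the entropy. For every source with vanishing memory, the total mass computed from one realization equals the block entropy $H(X_1^\ell)$, in nats, up to an exponentially small error. There is no division by $\ell$ and no additive constant.

The exponent of the error is found exactly. The mean absolute error is $\exp\{-\frac12H^{(2)}_\ell+O(\sqrt\ell)\}$, where $H^{(2)}_\ell$ is the Rényi entropy of order two of an $\ell$-block. No mixing rate is assumed, and the bounds are uniform over the class.

For two sequences, the mass common to the two measures is $\ln 4$ minus twice the Jensen–Shannon divergence, again up to an exponentially small error. This gives a universal classifier whose only parameter is $\ell$. For an arbitrary ergodic source, the total mass divided by $\ell$ tends almost surely to the entropy rate.

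**Index terms:** universal classification, recurrence times, entropy estimation.

## 1. Introduction, notations and definitions

Two sequences $\mathbf X$ and $\mathbf Y$ are drawn independently from unknown stationary sources $P$ and $Q$, and a classifier has to say whether $P=Q$. The classifiers of Ziv [1], which build on Wyner and Ziv [2], estimate the probability of a word by the reciprocal of the time of its first appearance. Ziv notes in passing that this empirical measure need not be normalized. We determine its total mass.

The alphabet $\mathbf A$ has $A$ letters, $2\le A<\infty$. Logarithms are natural. We write $X_i^j=X_i\dots X_j$, and $Z_k=X_k^{k+\ell-1}$ for the $\ell$-word at position $k$. Sums over $z$ range over $\mathbf A^\ell$.

Following [1], let $M=M_{k_0,\beta,\delta}$ be the class of stationary measures on $\mathbf A^{\mathbb Z}$ with two properties.

**A) Positive transitions.** Given all the other letters, each value of $X_0$ has conditional probability at least $\delta>0$.

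**B) Strong mixing.** For all $\mathcal E\in\sigma(X_{-\infty}^0)$ and $\mathcal F\in\sigma(X_{k_0}^\infty)$,
$$\beta^{-1}P(\mathcal E)P(\mathcal F)\le P(\mathcal E\cap\mathcal F)\le\beta P(\mathcal E)P(\mathcal F).$$

Here $k_0\ge1$ and $\beta>1$ are arbitrary, and nothing is assumed about how the dependence decays at larger distances. The third condition of [1], which limits the entropy, is not needed. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $A,k_0,\beta,\delta$, and on the parameters $K,\epsilon$ where these appear.

We record three consequences of the definition.

First, by the monotone class theorem, the joint law of $X_{-\infty}^0$ and $X_{k_0}^\infty$ lies between $\beta^{-1}$ and $\beta$ times the product of their laws. With
$$n=\ell+k_0-1,$$
the same holds for $(Z_i)_{i\le k}$ and $(Z_i)_{i\ge k+n}$.

Second, put $\theta=1-\delta$. Given any set of letters, a prescription of $j$ other letters has conditional probability between $\delta^j$ and $\theta^j$. Define
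$$\sigma(P)=\Big(\sum_zP(z)^2\Big)^{1/2}=e^{-H_\ell^{(2)}/2}.$$
Then
$$A^{-\ell/2}\le\sigma(P)\le\theta^{\ell/2},\qquad \delta^\ell\le P(z)\le\sigma(P). \tag{1}$$

Third,
$$\Pr[Z_1=Z_{1+j}]\le\beta\sigma(P)^2\ \ (j\ge n),\qquad \Pr[Z_1=Z_{1+j}]\le C\sigma(P)\ \ (j\ge1). \tag{2}$$
The first bound follows directly from B). For the second, note that on the event $Z_1=Z_{1+j}$ the word $Z_{1+j}$ is determined by $X_1^j$, by periodic extension if $j<\ell$. Its last $\ell-k_0+1$ letters are at distance at least $k_0$ from $X_1^j$. Hence the probability is at most $\beta A^{k_0}\max_zP(z)$. This bound is trivially true when $\ell<k_0$.

## 2. The total mass and the overlap

Let
$$\tau(z|\mathbf X)=\min\{k\ge1:Z_k=z\},\qquad \hat P_{\mathbf X}(z)=\frac1{\tau(z|\mathbf X)},$$
with $1/\infty=0$. Define $\hat Q_{\mathbf Y}$ in the same way. The *total mass* and the *overlap* are
$$W_\ell(\mathbf X)=\sum_z\hat P_{\mathbf X}(z),\qquad V_\ell(\mathbf X,\mathbf Y)=\sum_z\min\{\hat P_{\mathbf X}(z),\hat Q_{\mathbf Y}(z)\}.$$
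Call $Z_k$ *new* if it differs from $Z_1,\dots,Z_{k-1}$, and let $D(t)$ be the number of distinct words among $Z_1,\dots,Z_t$. Then
$$W_\ell=\sum_{k\ge1}\frac{\mathbf 1\{Z_k\text{ is new}\}}k=\sum_{t\ge1}\frac{D(t)}{t(t+1)}. \tag{3}$$

Let $P^\ell$ be the law of $X_1^\ell$, let $H_\ell=H(P^\ell)$, and let $h=\lim H_\ell/\ell$. The Jensen–Shannon divergence is
$$JS_\ell(P,Q)=H\Big(\frac{P^\ell+Q^\ell}2\Big)-\frac{H(P^\ell)+H(Q^\ell)}2 .$$

Our main result (Theorems 1 and 2) is that, for large $\ell$ and all $P\in M$,
$$c\,\ell^{-4}\sigma(P)\ \le\ \mathbb E\,|W_\ell-H_\ell|\ \le\ e^{C\sqrt\ell}\sigma(P). \tag{4}$$
The subexponential gap between the two sides is left open.

Earlier work bears on the *mean* of $W_\ell$. For independent draws from a finite set, Montgomery-Smith and Schürmann [3] observed that $\sum_z\mathbf 1\{\tau(z)\ge2\}/(\tau(z)-1)$ is an unbiased estimate of the entropy. The underlying series is also used in [4].

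For a stationary source, $\mathbb EW_\ell=\mathbb E(1+\frac12+\dots+\frac1R)$, where $R$ is the distance from $Z_1$ back to its previous appearance. The mean is therefore tied to the relation $\mathbb E\ln R-H_\ell\to-\gamma$, where $\gamma$ is Euler's constant. That relation goes back to Maurer [5]; see also Choe and Kim [6]. Abadi and Galves [7] proved it, with non-overlapping blocks, for $\psi$-mixing sources. The usual method approximates each recurrence time by an exponential variable, with an error that involves the mixing rate [8].

For memoryless and Markov sources, mean word counts have been compared with those of independent words by generating functions [9], [10]. The number of common words is used for classification in [10].

In (4) the random variable itself is controlled, with the exact exponent, and the mixing rate plays no part. The proof treats all words together and never estimates the law of an individual $\tau(z|\mathbf X)$ precisely.

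Some restriction on the memory is necessary. Take a simple form of the repetition source of [1], [2]: independent uniform $\ell$-words, each repeated $\ell$ times, with a uniform random phase. Then $H_\ell=\ell\ln A$. But $D(t)\le\min\{t,\,4\ell+2t/\ell,\,A^\ell\}$, so (3) gives $W_\ell\le\ln\ell+O(1)$.

## 3. Statement of results

We begin with the converse. It shows that no other choice of centering improves the exponent in (4).

**Theorem 1.** *There is an $\ell_0$, depending only on the class, such that for all $P\in M$, $\ell\ge\ell_0$ and real $x$,*
$$\mathbb E|W_\ell-x|\ge c\,\ell^{-4}\sigma(P).$$

**Proof of Theorem 1.** Write $\sigma=\sigma(P)$. Let $t\ge3n$ be an integer such that $s=t+n-1\le1/\sigma$. Put $\tau'(z)=\min\{k>s:Z_k=z\}$. Then $W_\ell-x=F-G$, where
$$F=\sum_{k\le s}\frac1k+\sum_z\frac1{\tau'(z)}-x,\qquad G=\sum_{k\le s}\frac{\mathbf 1\{Z_k\text{ is not new}\}}k+\sum_{z\in\{Z_1,\dots,Z_s\}}\frac1{\tau'(z)} .$$
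The variable $F$ depends only on $(Z_k)_{k\ge t+n}$, and
$$0\le G\le\sum_{k\le A^\ell}\frac1k\sum_{1\le i\le\min(s,k-1)}\mathbf 1\{Z_i=Z_k\}+sA^{-\ell}.$$
By (2), each inner sum has mean at most $Cn\sigma+\beta s\sigma^2\le C\ell\sigma$. By (1), $sA^{-\ell}\le\sigma$. Hence $\mathbb EG\le C_1\ell^2\sigma$, with $C_1\ge1$ independent of $t$.

Choose $t=\lfloor1/(8C_1\ell^2\sigma)\rfloor$. By (1), both requirements on $t$ hold for $\ell\ge\ell_0$. Markov's inequality gives
$$\Pr[G>1/(2t)]\le1/4. \tag{5}$$

Let $\mathcal E$ be the event that two of $Z_1,\dots,Z_t$ coincide. On $\mathcal E$ we have $G\ge1/t$. We claim that
$$\Pr(\mathcal E)\ge c\,t^2\sigma^2/\ell^2. \tag{6}$$
Let $m=\lfloor t/3\rfloor$, let $(Z'_j)$ be an independent copy of $(Z_j)$, and let $U=\sum_{i,j\le m}\mathbf 1\{Z_i=Z'_j\}$. Applying B) to the first $m$ and the last $m$ of the $t$ words gives $\Pr(\mathcal E)\ge\beta^{-1}\Pr[U>0]$.

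Let $\Pi_{ij}$ be the matrix with entries $\Pr[Z_i=z,Z_j=z']$, and let $\|\cdot\|$ be the Frobenius norm. Then
$$\mathbb EU=m^2\sigma^2,\qquad \mathbb EU^2=\Big\|\sum_{i,j\le m}\Pi_{ij}\Big\|^2.$$
The row sums of $\Pi_{ij}$ are the numbers $P(z)$, so $\|\Pi_{ij}\|\le\sigma$. If $|i-j|\ge n$, then $\|\Pi_{ij}\|\le\beta\sigma^2$. Since $m\sigma\le1$, we get $(\mathbb EU^2)^{1/2}\le(2n+\beta)m\sigma$. Now (6) follows from $\Pr[U>0]\ge(\mathbb EU)^2/\mathbb EU^2$.

If $\Pr[F\ge3/(4t)]\ge1/2$, then by (5) we have $F-G\ge1/(4t)$ with probability at least $1/4$. Otherwise, by B), the event $\mathcal E\cap\{F<3/(4t)\}$ has probability at least $\Pr(\mathcal E)/(2\beta)$, and on it $F-G\le-1/(4t)$. In either case
$$\mathbb E|F-G|\ge\frac{\Pr(\mathcal E)}{16\beta t}\ge c\,t\sigma^2\ell^{-2}\ge c\,\sigma\ell^{-4}.\qquad\blacksquare$$

The direct theorem needs two preliminaries. The first says that B) forces nearly linear growth of variances. It uses the classical link between past–future dependence and Toeplitz determinants [11], [12].

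**Lemma 1.** *Let $(U_i)$ be a stationary real sequence with finite variance. Suppose that the joint law of $(U_i)_{i\le0}$ and $(U_i)_{i\ge1}$ has a density $r\in[b^{-1},b]$ with respect to the product of their laws. Then*
$$\operatorname{Var}(U_1+\dots+U_s)\le s\,e^{C(b)\sqrt{1+\ln s}}\operatorname{Var}U_1 .$$

**Proof.** Normalize to mean $0$ and variance $1$. The joint law is a mixture of the product law, with weight $1/b$, and another law with the same marginals. So the correlation between a function of the past and a function of the future is at most $1-1/b$. In particular, the covariance matrix $\Gamma_s$ of $U_1^s$ is nonsingular.

Let $\rho_1,\dots,\rho_s$ be the canonical correlations between $U_{1-s}^0$ and $U_1^s$, with canonical variables $f_i,g_i$. Under the product law the functions $f_ig_i$ are orthonormal, and $\rho_i$ is the inner product of $f_ig_i$ with $r$. Bessel's inequality gives $\sum\rho_i^2\le\|r\|_2^2\le b$. Since $1-\rho_i^2\ge1/b$,
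$$\ln\frac{(\det\Gamma_s)^2}{\det\Gamma_{2s}}=-\sum_i\ln(1-\rho_i^2)\le b^2. \tag{7}$$

Let $\alpha_k$ be the partial autocorrelation at lag $k$. We use two standard facts [12, Chapter 1].

- $\det\Gamma_s=\prod_{k<s}(1-\alpha_k^2)^{s-k}$.
- Put $\Phi_0=1$ and $\Phi_k(w)=\Phi_{k-1}(w)-\alpha_kw^k\Phi_{k-1}(1/w)$. The covariances at lags $0,\dots,s$ are the corresponding Fourier coefficients of $\prod_{k\le s}(1-\alpha_k^2)/|\Phi_s(w)|^2$ on $|w|=1$.

The first fact and (7) give $-\sum_{k\le s}k\ln(1-\alpha_k^2)\le b^2$. Hence $1-\alpha_k^2\ge e^{-b^2}$ and, by Cauchy–Schwarz, $\sum_{k\le s}|\alpha_k|\le b\sqrt{1+\ln s}$. On the unit circle $|\Phi_k|\ge(1-|\alpha_k|)|\Phi_{k-1}|$. The second fact therefore gives
$$\frac1s\operatorname{Var}\sum_{i\le s}U_i\le\prod_{k\le s}\frac{1+|\alpha_k|}{1-|\alpha_k|}\le\exp\Big(2e^{b^2}\sum_{k\le s}|\alpha_k|\Big).\qquad\blacksquare$$

In [1] the first appearance is also taken over $K$ sequences at once. We do the same, and allow the sources to differ. Let $\mathbf X(1),\dots,\mathbf X(K)$ be independent, with laws $P_1,\dots,P_K\in M$. Let $e_k(z)$ indicate that $z$ appears at position $k$ in at least one of them, and put
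$$\tau(z)=\min_i\tau(z|\mathbf X(i)),\qquad p(z)=\mathbb Ee_k(z)=1-\prod_i(1-P_i(z)).$$

**Lemma 2.** *For all nonnegative weights $a(z)$ and all integers $t\ge1$,*
$$\begin{aligned}\mathbb E\Big|\sum_za(z)\big[\mathbf 1\{\tau(z)>t\}-(1-p(z))^t\big]\Big|\le{}&L(t)\Big[\Big(t\operatorname{Var}\sum_za(z)e_1(z)\Big)^{1/2}+t\Big(\sum_za(z)^2p(z)^2\Big)^{1/2}\Big]\\&+t\sum_{j=1}^{n-1}\sum_za(z)\big[\mathbb Ee_1(z)e_{1+j}(z)+p(z)^2\big],\end{aligned}$$
*where $L(t)=\sqrt n\,e^{C\sqrt{1+\ln t}}$.*

**Proof.** The $K$ sequences together satisfy B) with constant $\beta^K$. Put $\xi_k(z)=e_k(z)-p(z)$. Let $I$ be an interval of at most $t$ positions. Split it into residue classes modulo $n$ and apply Lemma 1 to each class. For any fixed real function $v$ this gives
$$\mathbb E\Big(\sum_{k\in I}\sum_zv(z)\xi_k(z)\Big)^2\le n\,e^{C\sqrt{1+\ln t}}\,|I|\operatorname{Var}\sum_zv(z)e_1(z). \tag{8}$$
The last variance is at most $K\sum_zv(z)^2p(z)$, because at most $K$ of the $e_1(z)$ are nonzero.

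We now suppress the argument $z$. Let $J_k=\mathbf 1\{\tau>k\}$, so that $J_k=1$ for $k\le0$. For $k\ge1$,
$$J_k=J_{k-1}(1-e_k)=(1-p)J_{k-1}-J_{k-1}\xi_k .$$
Put $g_k=1-(1-p)^{t-k}J_{k-n}$ for $1\le k\le t$. Solving the recursion yields
$$(1-p)^t-J_t=\sum_{k=1}^t\xi_k-\sum_{k=1}^tg_k\xi_k-\sum_{k=1}^t(1-p)^{t-k}(J_{k-n}-J_{k-1})\xi_k. \tag{9}$$
Multiply by $a(z)$ and sum over $z$.

By (8), the first sum in (9) gives the first term of the lemma. The third sum gives the last term, since
$$0\le J_{k-n}-J_{k-1}\le\sum_{j=1}^{n-1}e_{k-j},\qquad|\xi_k|\le e_k+p .$$

For the second sum we use a dyadic decomposition, as in the Rademacher–Menshov inequality. Since $0\le g_k\le1$, for $k\le k'$ we have
$$\mathbb E(g_{k'}-g_k)^2\le\mathbb E|g_{k'}-g_k|\le2(k'-k)p .$$
Also $g_1$ is deterministic, and $g_1^2\le tp$. Let $k(m)=1+2^m\lfloor(k-1)/2^m\rfloor$. Then
$$g_k=g_1+\sum_{m\ge0:\ 2^m<t}\big(g_{k(m)}-g_{k(m+1)}\big).$$

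Fix $m$. The level sets of $k\mapsto k(m)$ divide $[1,t]$ into at most $2t/2^m$ intervals $I$, each of length at most $2^m$. On such an interval the difference $v_I=g_{k(m)}-g_{k(m+1)}$ does not depend on $k$, and $\mathbb Ev_I^2\le2^{m+1}p$.

Moreover, $v_I$ depends only on words at positions up to $\min I-n$. By B) we may therefore treat it as independent of $(\xi_k)_{k\in I}$, at the cost of a factor $\beta^K$ in the second moment. Then (8) gives
$$\mathbb E\Big(\sum_{k\in I}\sum_za\,v_I\,\xi_k\Big)^2\le Cn\,e^{C\sqrt{1+\ln t}}\,4^m\sum_za^2p^2 .$$
Take square roots and add over $I$. Each level $m$ contributes at most $L(t)\,t\,(\sum a^2p^2)^{1/2}$. By (8), so does the term $g_1$. There are at most $2+\log_2t$ contributions, and this factor is absorbed by enlarging the constant in $L(t)$. $\blacksquare$

### The total mass is the entropy

**Theorem 2.** *In the setting of Lemma 2, let $\lambda(z)=\sum_iP_i(z)$ and $\sigma=\sum_i\sigma(P_i)$. Then*
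$$\mathbb E\Big|\sum_z\frac1{\tau(z)}-\sum_z\lambda(z)\ln\frac1{\lambda(z)}\Big|\le e^{C\sqrt\ell}\sigma .$$
*In particular, $\mathbb E|W_\ell-H_\ell|\le e^{C\sqrt\ell}\sigma(P)$ for every $P\in M$. For $K$ independent copies of one source, the total mass is $K(H_\ell-\ln K)$ to the same accuracy.*

**Proof of Theorem 2.** Apply Lemma 2 with $a\equiv1$. We have $\sum p^2\le\sum\lambda^2\le\sigma^2\le K\sigma$. The sum $\sum_ze_1(z)$ equals $K$ unless two of the $K$ words coincide, so its variance is at most $K^2\sigma^2$. By (2) and the independence of the sequences, $\sum_z\mathbb Ee_1(z)e_{1+j}(z)\le C\sigma$.

With $D(t)=\#\{z:\tau(z)\le t\}$ we obtain, for every $t$,
$$\mathbb E\Big|D(t)-\sum_z\big[1-(1-p(z))^t\big]\Big|\le \ell\,e^{C\sqrt{1+\ln t}}\,t\,\sigma. \tag{10}$$
Divide by $t(t+1)$ and sum. The terms with $t\le A^{2\ell}$ contribute at most $e^{C\sqrt\ell}\sigma$. For larger $t$, bound the left side of (10) by $A^\ell$. Those terms contribute at most $A^{-\ell}\le\sigma$. Since
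$$\sum_{t\ge1}\frac{1-(1-p)^t}{t(t+1)}=\frac{p\ln(1/p)}{1-p},$$
it follows, as in (3), that
$$\mathbb E\Big|\sum_z\frac1{\tau(z)}-\sum_z\frac{p\ln(1/p)}{1-p}\Big|\le e^{C\sqrt\ell}\sigma .$$
Finally, $\delta^\ell\le p\le\lambda\le K$, $1-p\ge\delta^K$ and $\lambda-p\le\lambda^2$. Hence each term of the second sum differs from $\lambda\ln(1/\lambda)$ by at most $C\ell\lambda^2$. These differences add up to at most $C\ell\sigma$. $\blacksquare$

By (1) the errors are summable in $\ell$, which gives the following.

**Corollary.** *For every $P\in M$, almost surely $W_\ell-H_\ell\to0$. Consequently, almost surely,*
$$W_{\ell+1}-W_\ell\to h,\qquad 2W_\ell-W_{2\ell}\to I(X_{-\infty}^0;X_1^\infty).$$

We pass to sequences of finite length. Define $W_{\ell,N}$ and $V_{\ell,N}$ as before, but give mass zero to a word that has not appeared by position $N$. They use $N+\ell-1$ letters of each sequence.

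**Lemma 3.** *Let $\epsilon>0$, $P\in M$ and $N\ge e^{(h+\epsilon)\ell}$. Then $\mathbb E(W_\ell-W_{\ell,N})\le Ce^{-c\ell}$.*

The exponent $h$ cannot be lowered, since $W_{\ell,N}\le1+\ln N$.

**Proof.** Write $\tau=\tau(z|\mathbf X)$ and $p=P(z)$. Then
$$\mathbb E\frac{\mathbf 1\{\tau>N\}}\tau=\int_N^\infty\frac{\Pr[N<\tau\le y]}{y^2}\,dy\le\int_N^\infty\frac{\min\{1,(y-N)p\}}{y^2}\,dy=p\ln\Big(1+\frac1{Np}\Big). \tag{11}$$
For $0<s<1$ we have $\ln(1+x)\le x^s/s$. Therefore
$$\mathbb E(W_\ell-W_{\ell,N})\le s^{-1}N^{-s}S_\ell,\qquad S_\ell=\sum_zP(z)^{1-s}.$$
It suffices to find $s$, depending only on $\epsilon$ and the class, with $S_\ell\le Ce^{s\ell(h+\epsilon/2)}$.

Put $\kappa=\beta\delta^{-k_0}$. For words $w,w'$, erase up to $k_0-1$ initial letters of $w'$ by A), and then apply B). This gives
$$\kappa^{-1}\le\frac{P(ww')}{P(w)P(w')}\le\kappa. \tag{12}$$
In particular $H_q\le qh+\ln\kappa$ for every $q$. Fix $q\ge k_0$ with $2\ln\kappa/q\le\epsilon/8$.

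For $m$ a multiple of $q$, let $\Lambda_m=-m^{-1}\ln P(X_1^m)$. By (12),
$$\Lambda_m\le\frac{\ln\kappa}q-\frac1m\sum_{0\le i<m/q}\ln P(X_{iq+1}^{iq+q}).$$
The right side has mean at most $h+\epsilon/8$. By Lemma 1, applied separately to the even and the odd blocks, its variance tends to zero uniformly over $M$ as $m\to\infty$. Also $0\le\Lambda_m\le\ln(1/\delta)$. So, with $u=4\ln\kappa/\epsilon$, there is one $m>u$ such that $\mathbb Ee^{u\Lambda_m}\le e^{u(h+\epsilon/4)}$ for all $P\in M$.

Take $s=u/m$, so that $S_m=\mathbb Ee^{u\Lambda_m}$. Since $S_\ell$ is nondecreasing in $\ell$, (12) gives
$$S_\ell\le(\kappa S_m)^{\lceil\ell/m\rceil}\le Ce^{s\ell(h+\epsilon/2)}.\qquad\blacksquare$$

### A universal classifier based on the overlap

The statistic $V_{\ell,N}$ is a sum over the words common to the two sequences. Each is weighted by the reciprocal of the later of its two first appearances. Let $f_c=1$ ("different sources") if
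$$V_{\ell,N}(\mathbf X,\mathbf Y)<\ln4-1/\ell,$$
and let $f_c=0$ otherwise.

**Theorem 3.** *Let $P,Q\in M$.*

*(a)* $\ \mathbb E\big|V_\ell-\ln4+2JS_\ell(P,Q)\big|\le e^{C\sqrt\ell}\big(\sigma(P)+\sigma(Q)\big)$.

*(b) Let $\epsilon,\Delta>0$, $\ell\ge8\Delta^{-2}\ln^2(1/\delta)$ and $N\ge e^{(h(P)+\epsilon)\ell}$. If either $P=Q$ or $KL(Q^\ell\|P^\ell)\ge\ell\Delta$, then $f_c$ errs with probability at most $Ce^{-c\ell}$.*

**Proof of Theorem 3.** Since $\min(x,y)=x+y-\max(x,y)$,
$$V_\ell=W_\ell(\mathbf X)+W_\ell(\mathbf Y)-\sum_z\frac1{\min\{\tau(z|\mathbf X),\tau(z|\mathbf Y)\}} .$$
Apply Theorem 2 to the three terms, with $K=1,1,2$. They are approximated by $H(P^\ell)$, $H(Q^\ell)$ and $2H(\frac12(P^\ell+Q^\ell))-\ln4$. This proves (a).

Next, $V_\ell-V_{\ell,N}$ is nonnegative and is at most the sum of $W_\ell-W_{\ell,N}$ over the two sequences. If $P=Q$, then (a) and Lemma 3 give $\mathbb E|V_{\ell,N}-\ln4|\le Ce^{-c\ell}$, and Markov's inequality applies.

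In the other case,
$$\ell\Delta\le\sum_z\big(Q(z)-P(z)\big)\ln\frac{Q(z)}{P(z)}\le\ell\ln(1/\delta)\,\|P^\ell-Q^\ell\|_1 .$$
By Pinsker's inequality, $2JS_\ell\ge\frac14\|P^\ell-Q^\ell\|_1^2\ge2/\ell$. An error thus requires $V_\ell$ to exceed $\ln4-2JS_\ell$ by at least $1/\ell$. Now use (a) and Markov's inequality. $\blacksquare$

The classifier needs no knowledge of $\Delta,\beta,k_0$ or $\delta$, and $\beta$ need not be close to one. We do not claim that the length in (b) is the least possible among all classifiers.

### The KL fidelity function

The fixed-length classifier of [1] averages a log-ratio of the two empirical measures over test words. Its analysis allows each logarithm an error proportional to $\ell$. For the measures defined here, the averaged error is Euler's constant up to an exponentially small term, and it cancels in the ratio.

**Theorem 4.** *For $P,Q\in M$,*
$$\mathbb E\Big|\sum_zQ(z)\ln\frac{\hat P_{\mathbf X}(z)}{P(z)}-\gamma\Big|\le e^{C\sqrt\ell}\theta^{\ell/2}.$$
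*Consequently,*
$$\mathbb E\Big|\sum_zQ(z)\ln\frac{\hat Q_{\mathbf Y}(z)}{\hat P_{\mathbf X}(z)}-KL(Q^\ell\|P^\ell)\Big|\le e^{C\sqrt\ell}\theta^{\ell/2}.$$

**Proof of Theorem 4.** Write $\tau=\tau(z|\mathbf X)$ and $p=P(z)$. We have
$$\Big|\sum_{t\ge1}\frac{\mathbf 1\{\tau>t\}}t-\ln\tau-\gamma\Big|\le\frac1\tau,\qquad\sum_{t\ge1}\frac{(1-p)^t}t=\ln\frac1p .$$
By (11) with $N=1$, $\mathbb E(1/\tau)\le p+p\ln(1+1/p)\le C\ell\theta^\ell$. It therefore suffices to bound
$$\sum_{t\ge1}\frac1t\,\mathbb E\Big|\sum_zQ(z)\big[\mathbf 1\{\tau>t\}-(1-p)^t\big]\Big|. \tag{13}$$

Consider first the pairs $(t,z)$ with $tp>\ell^3$. Applying B) at the positions $1,1+n,1+2n,\dots$ gives
$$\Pr[\tau>t]\le(1-p/\beta)^{\lceil t/n\rceil}\le e^{-tp/(\beta n)}.$$
The last expression also bounds $(1-p)^t$. Summing a geometric series shows that these pairs contribute at most $Ce^{-c\ell^2}$ to (13).

For the other pairs, use Lemma 2 with $K=1$ and $a(z)=Q(z)\mathbf 1\{tp\le\ell^3\}$. Only $t\le\ell^3\delta^{-\ell}$ occurs, so $L(t)\le e^{C\sqrt\ell}$. The bracket multiplying $L(t)$ is at most $2\ell^3\sigma(Q)\le2\ell^3\theta^{\ell/2}$. The last term of the lemma is at most
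$$\ell^3\sum_{j=1}^{n-1}\sum_zQ(z)\big(\Pr[Z_{1+j}=z\mid Z_1=z]+\theta^\ell\big).$$
If $j\ge\ell/2$, the conditional probability is at most $\theta^{\ell/2}$. If $j<\ell/2$, it vanishes unless $z$ has period $j$, and such words have total $Q$-probability at most $\theta^{\ell-j}\le\theta^{\ell/2}$.

Summing over $t$ with weights $1/t$ costs a factor $C\ell$. This proves the first claim. The second follows by applying the first to the pairs $(P,Q)$ and $(Q,Q)$ and subtracting. $\blacksquare$

Theorems 2 and 4 also give the cost of normalizing the empirical measure. Almost surely,
$$KL\big(P^\ell\,\big\|\,\hat P_{\mathbf X}/W_\ell\big)=\ln H_\ell-\gamma+o(1).$$

### General ergodic sources

To first order, no restriction on the memory is needed. We use the Shannon–McMillan–Breiman theorem and the theorem of Ornstein and Weiss [13], [14, Section II.5]. The latter states that, for a stationary ergodic finite-alphabet source, $\ell^{-1}\ln\min\{j\ge1:Z_{1+j}=Z_1\}\to h$ almost surely.

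**Theorem 5.** *For every stationary ergodic source on $\mathbf A$, $W_\ell/\ell\to h$ almost surely.*

**Proof of Theorem 5.** Fix $0<\epsilon<1$. Call a position $k$ *good* if, for all $\ell\ge m$, the word $X_k^{k+\ell-1}$ has probability at least $e^{-(h+\epsilon)\ell}$ and does not recur within the next $e^{(h-\epsilon)\ell}$ steps. By the two theorems, we can choose $m$ so that a position is good with probability greater than $1-\epsilon$.

By the ergodic theorem, there is almost surely a $t_0$ such that, for every $t\ge t_0$, at least $(1-\epsilon)t$ of the first $t$ positions are good. For $\ell\ge m$ and $t\ge t_0$ it follows that
$$D(t)\le e^{(h+\epsilon)\ell}+\epsilon t.$$
If also $t\le e^{(h-\epsilon)\ell}$, the words at these good positions are distinct, so $D(t)\ge(1-\epsilon)t$.

Insert these bounds and $D(t)\le\min(t,A^\ell)$ in (3). We obtain
$$(1-\epsilon)(h-\epsilon)\ell-O(1)\le W_\ell\le(h+\epsilon)\ell+\epsilon\ell\ln A+O(1),$$
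where the $O(1)$ terms may depend on the realization but not on $\ell$. Let $\ell\to\infty$, and then let $\epsilon\to0$ along a sequence. $\blacksquare$

This may be compared with entropy estimates that average match lengths. These can fail for general ergodic sources [15], and they are shown to be consistent in [16] under a Doeblin-type condition. The total mass needs no such condition, because in (3) an exceptional position contributes at most its weight $1/k$, however long its match.
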